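# A Short Proof of the Regret Bound for Uncertainty Adapted UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty Adapted UCB (UA-UCB) is the bandit rule behind a version of Monte Carlo Tree Search that plans with an imperfect model. We give a short proof of its regret bound, stated by Kohankhaki et al. (2023), over the whole parameter range, endpoint included. The proof takes the expectation of one inequality, obtained at the last pull of a suboptimal arm. It uses no union bound, no peeling, no division into good and bad events, and no tail estimate for the suboptimal arm. The unspecified constant in the original statement can be taken to be $3/2$.

## 1 Introduction

Monte Carlo Tree Search chooses among the children of a node with a bandit rule, usually UCB (Auer, Cesa-Bianchi, and Fischer 2002; Kocsis and Szepesvári 2006). For search with an inaccurate simulator, Kohankhaki et al. (2023) proposed shrinking the exploration bonus of actions that are poorly modelled. Their main theoretical result, their Theorem 1, bounds the regret of the resulting rule, UA-UCB. That theorem is our subject.

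UA-UCB gives arm $i$ the bonus $\sqrt{\beta_i\ln t/N_{i,t}}$, and the theorem allows every $\beta_i\ge 1/2$. This range is the difficulty. The original proof applies Hoeffding's inequality with the random count $N_{i,t}$ in place of a fixed sample size, which that inequality does not permit (see Seldin 2025, proof of Theorem 7.1). The usual remedy is a union bound over sample sizes. It costs a factor $t$ and yields logarithmic regret only for $\beta_i\ge1$.

We bound how far the best arm's score can fall below its mean, and never estimate how often it does so. After $t$ rounds the shortfall is at most $V/(t-1)$, for one random variable $V$ of logarithmic expectation. At the last pull of a suboptimal arm, this gives a lower bound on the total reward collected from that arm. Taking expectations leaves a quadratic inequality, whose solution is the theorem. The two appendices contain the complete proof.

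## 2 Background

### 2.1 The Corrupted Bandit Setting

There are $k\ge2$ arms. Arm $i$ has real mean $\mu_i\in[0,1]$, but the agent samples from a model distribution $\hat p_i$ on $[0,1]$ with mean $\hat\mu_i$. In round $t$ the agent chooses an arm $A_t$. Given the past and this choice, the reward has law $\hat p_{A_t}$.

Let $i^*$ be a best real arm and $\hat i^*$ a best model arm, and put
$$
\delta_i=|\mu_i-\hat\mu_i|,\qquad \Delta_i=\mu_{i^*}-\mu_i,\qquad \hat\Delta_i=\hat\mu_{\hat i^*}-\hat\mu_i .
$$
The reward range and the definition of $\hat\Delta_i$ are those used in the original proof. (The original statement prints $i^*$ for $\hat i^*$ in this definition.)

Write $N_{i,t}$ for the number of pulls of arm $i$ in the first $t$ rounds, $G_{i,t}$ for their total reward, and $\hat x_{i,t}=G_{i,t}/N_{i,t}$ for their average. Regret is measured in the real environment:
$$
R_n=\sum_{i=1}^k\Delta_i\,\mathbb E[N_{i,n}].
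$$

### 2.2 Probabilistic Tools

Besides Jensen's inequality, we use three classical facts.

- **Hoeffding's lemma** (Hoeffding 1963). If $X\in[0,1]$ has mean $\mu$, then $\mathbb E[e^{\lambda(\mu-X)}]\le e^{\lambda^2/8}$ for all real $\lambda$.
- **Ville's inequality** (Ville 1939). If $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$, then $\mathbb P(\sup_t Z_t\ge z)\le 1/z$ for all $z>0$.
- **Wald's identity.** $\mathbb E[G_{i,n}]=\hat\mu_i\,\mathbb E[N_{i,n}]$. Indeed, round $t$ contributes $\hat\mu_i\,\mathbb P(A_t=i)$ to each side.

## 3 Uncertainty Adapted UCB

Fix $c>0$ and let $\beta_i=c^2(1-\delta_i)^2$. UA-UCB pulls each arm once in the first $k$ rounds. In round $t+1$, for $t\ge k$, it pulls an arm maximizing the score
$$
I_i(t)=\hat x_{i,t}+\sqrt{\frac{\beta_i\ln t}{N_{i,t}}},
$$
with ties broken arbitrarily.

### 3.1 Regret Bound

Inequality (2) below is the bound of Kohankhaki et al., with an explicit constant. The proof is in Appendix A.

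**Theorem 1.** *Suppose every arm satisfies $0\le\delta_i\le1-\sqrt{1/(2c^2)}$, that is, $\beta_i\ge1/2$. Let $n\ge3$. Then every arm with $\hat\Delta_i>0$ satisfies*
$$
\mathbb E[N_{i,n}]\le 1+\frac{4\beta_i\ln(n-1)}{\hat\Delta_i^2}. \tag{1}
$$
*Consequently, with $C=3/2$,*
$$
R_n\le\sum_{i=1}^k\left[\frac{4\beta_i}{\hat\Delta_i^2}+C\right]\bigl(\hat\Delta_i+\delta_i+\mu_{i^*}-\hat\mu_{\hat i^*}\bigr)\ln(n-1). \tag{2}
$$

The condition $n\ge3$ only makes $\ln(n-1)$ positive. A summand with $\hat\Delta_i=0$ is read as $0$ if its factor in round brackets vanishes, and as $+\infty$ otherwise.

If every best model arm is also a best real arm, the proof shows that the summands with $\hat\Delta_i=0$ can be omitted. They cannot be omitted in general. By (1), a unique best model arm is pulled $n-O(\ln n)$ times in expectation, so the regret is linear when that arm is suboptimal in reality.

The proof uses nothing about the $\beta_i$ beyond $\beta_i\ge1/2$. It therefore covers standard UCB as well, with the larger value $c^2$ in place of $\beta_i$. This recovers the original comparison between the upper bounds for the two rules.

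### 3.2 Approximate Optimism

The proof rests on one lemma, which we apply to the best model arm.

**Lemma 1.** *Let $n\ge3$ and let $j$ be an arm with $\beta_j\ge1/2$. There is a random variable $V\ge0$ with $\mathbb E[V]\le\ln(n-1)$ such that*
$$
I_j(t)\ge\hat\mu_j-\frac{V}{t-1}\qquad\text{for all } k\le t<n .
$$
(Proof in Appendix B.)

The idea is to use Hoeffding's exponential supermartingale at all values of its parameter. If the score at time $t$ is short of the mean by $h$, then the supermartingale is at least $t$ on a parameter interval of length $h$, whatever the sample size is. Integrating over the parameter therefore bounds $h$.

## 4 Related Work

The original proof follows the three-event argument of Auer, Cesa-Bianchi, and Fischer (2002). Its textbook version (Bubeck and Cesa-Bianchi 2012) assumes $\beta>1$ in our normalization. Bubeck (2010) reaches $\beta>1/2$ by peeling, with a constant that diverges at $1/2$. Below $1/2$, regret can be polynomial (Salomon, Audibert, and El Alaoui 2011). Krishnamurthy (2025) gives a short good-event proof for many optimistic rules. It requires confidence bounds that fail with probability at most $1/(kn)$, which the present bonus does not provide.

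At $\beta=1/2$, Garivier and Cappé (2011) and Lattimore and Szepesvári (2020, Theorem 8.1) analyse rules in which $\ln t$ is enlarged by a term of order $\ln\ln t$. The latter argument can be adapted to plain $\ln t$, and it is the simplest earlier route we know to the full range. It divides the pulls into two classes at an auxiliary threshold, sums tail bounds over sample sizes for both arms, and estimates a Gaussian-type integral. To reach (2), one must then tune the threshold and absorb the gap-dependent remainders. Our proof has none of these steps.

Several of our ingredients have precedents. Comparing scores at a last pull is a known device, used for example by Khamaru and Zhang (2024) on a high-probability event. The shortfall of the best arm's score appears in analyses of the MOSS rule (Audibert and Bubeck 2009; Garivier et al. 2022) and in Ren and Zhang (2024). Integrating exponential supermartingales over their parameter is the method of mixtures (Robbins 1970), although we integrate their truncated maxima. Bounding an expectation in terms of its own square root is familiar from self-bounding arguments such as that of Zimmert and Seldin (2021). We have not seen Lemma 1, or its combination with Wald's identity at the last pull, in earlier work.

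## 5 Conclusion and Future Work

The UA-UCB regret bound follows from a maximal inequality for the best model arm and the mean reward of each other arm. One argument covers all $\beta_i\ge1/2$. Like the original theorem, it treats the errors $\delta_i$ as known. It would be useful to extend it to errors that are learned during play, and to the drifting rewards seen at the internal nodes of a search tree.

## Appendix A: Proof of the Regret Bound

Fix an arm $i$ with $\hat\Delta_i>0$. Let $S$ count its pulls in rounds $k+1,\dots,n$, and put
$$
x=\mathbb E[S],\qquad L=\ln(n-1),\qquad u=\beta_iL/\hat\Delta_i^2 .
$$
Since $N_{i,n}\le S+1$, inequality (1) follows from $x\le4u$. For $n=3$ this holds because $S\le1<2\ln2\le4u$. So assume $n\ge4$, which gives $L\ge1\ge\hat\Delta_i$.

Take $V$ from Lemma 1 with $j=\hat i^*$. If $S\ge1$, let $t+1\le n$ be the last round in which arm $i$ is pulled. Then $N_{i,t}=S\le t-1$, and
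$$
I_i(t)\ge I_{\hat i^*}(t)\ge\hat\mu_{\hat i^*}-V/S .
$$
Multiplying by $S$, and using $G_{i,t}\le G_{i,n}$ and $\ln t\le L$, we get
$$
S\,\hat\mu_{\hat i^*}\le G_{i,n}+V+\sqrt{\beta_iLS}.
$$
This also holds when $S=0$. Take expectations. Wald's identity gives $\mathbb E[G_{i,n}]\le\hat\mu_i(x+1)$ and Jensen's inequality gives $\mathbb E[\sqrt S]\le\sqrt x$, so
$$
\hat\Delta_i\,x\le\hat\mu_i+L+\sqrt{\beta_iLx}. \tag{3}
$$
Since $\hat\mu_i\le1-\hat\Delta_i\le(1-\hat\Delta_i)L/\hat\Delta_i$ and $2\beta_i\ge1$, we have $\hat\mu_i+L\le L/\hat\Delta_i\le2u\hat\Delta_i$. Dividing (3) by $\hat\Delta_i$ gives $x\le2u+\sqrt{ux}$, that is,
$$
(\sqrt x-2\sqrt u)(\sqrt x+\sqrt u)\le0 .
$$
Hence $x\le4u$, which proves (1).

For (2), note that $1\le\frac32L$ for all $n\ge3$, and that every arm satisfies
$$
0\le\Delta_i\le\mu_{i^*}-\hat\mu_i+\delta_i=\hat\Delta_i+\delta_i+\mu_{i^*}-\hat\mu_{\hat i^*}. \tag{4}
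$$
If $\hat\Delta_i>0$, multiplying (1) by (4) bounds $\Delta_i\,\mathbb E[N_{i,n}]$ by the $i$th summand of (2). If $\hat\Delta_i=0$, then either $\Delta_i=0$ and the arm contributes no regret, or its summand is infinite by (4). Summing over the arms proves (2). $\square$

## Appendix B: Proof of Lemma 1

For $y\in[0,1]$ and $t\ge0$, define
$$
Z_t(y)=\exp\bigl(4y\,(N_{j,t}\,\hat\mu_j-G_{j,t})-2y^2N_{j,t}\bigr).
$$
A pull of arm $j$ with reward $X$ multiplies this by $e^{4y(\hat\mu_j-X)-2y^2}$, and other pulls leave it unchanged. By Hoeffding's lemma with $\lambda=4y$, it is a supermartingale with $Z_0(y)=1$. Put
$$
M(y)=\min\Bigl\{n-1,\ \max_{0\le t<n}Z_t(y)\Bigr\}\ge1,\qquad V=\int_0^1\bigl(M(y)-1\bigr)\,dy .
$$
By Fubini's theorem and Ville's inequality,
$$
\mathbb E[V]=\int_0^1\!\int_1^{n-1}\mathbb P\bigl(M(y)\ge z\bigr)\,dz\,dy\le\int_1^{n-1}\frac{dz}{z}=\ln(n-1).
$$

Now let $k\le t<n$. Write $d=\hat\mu_j-\hat x_{j,t}$ and $b=\sqrt{\beta_j\ln t/N_{j,t}}$, so that $\hat\mu_j-I_j(t)=d-b$. If $d\le b$, there is nothing to prove. Otherwise $[b,d]\subseteq[0,1]$, and every $y\in[b,d]$ satisfies
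$$
\ln Z_t(y)=2N_{j,t}\,y\,(2d-y)\ge2N_{j,t}\,b^2=2\beta_j\ln t\ge\ln t .
$$
Thus $M(y)\ge t$ on $[b,d]$, and so $V\ge(t-1)(d-b)$. $\square$
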